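\documentclass[a4paper]{elsarticle}
\usepackage[total={6in,8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dpar}{\mathrm{dp}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\bP}{\bar\Phi}

\begin{document}

\title{On the Utility Recovered by Demographic Parity in the Presence of Differential Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a selection problem with differential variance, the noise on a candidate's estimated quality depends on the candidate's group. Emelianov, Gast, Gummadi and Loiseau showed that, for a common normal quality distribution and unbiased estimates, demographic parity raises the utility of a group-oblivious decision maker and lowers that of a Bayesian-optimal one. We determine how large the gain must be compared with the loss. For any number of groups, parity closes at least a share $\min\{p_1,\,p_k(2-p_k)\}$ of the utility gap between the two decision makers, where $p_1$ and $p_k$ are the sizes of the least and the most noisy group. This is best possible for every vector of group sizes. We also find the exact worst case over all group structures for each selection budget $\alpha$. It equals $\exp(-\Phi^{-1}(\alpha)^2/2)$ for $\alpha\le0.119$ and $1-2\alpha$ for $1/4\le\alpha<1/2$, and it is at least $1/2$ in between. A policy maker therefore need not identify the decision maker. With two groups, the noisier of size $p_A$, parity never lowers the expected utility if and only if the decision maker is group-oblivious with probability at least $\max\{p_A,(1-p_A)^2\}$. When the noisier group is a minority, the four-fifths rule has no such guarantee for any probability below one.
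\end{abstract}

\maketitle

\section{Introduction}

\paragraph{\textbf{Selection with group-dependent noise}}

An employer or a college often measures some groups of candidates less precisely than others. Emelianov, Gast, Gummadi and Loiseau \cite{EGGL22} call this \emph{differential variance} and study two ways of selecting under it. The \emph{group-oblivious} algorithm ranks candidates by their raw estimates. The \emph{Bayesian-optimal} algorithm ranks them by posterior expected quality. When fewer than half of the candidates are selected, the first favors the noisier group and the second favors the less noisy one. \emph{Demographic parity}, which selects all groups at the same rate, lies between them.

The utilities are ordered in the same way. For two groups with a common normal quality distribution, unbiased estimates and a selection budget other than $1/2$, Corollaries~2 and~3 of \cite{EGGL22} give
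\[
\U^\obl<\U^\dpar<\U^\opt,
\]
together with an upper bound on $\U^\opt/\U^\dpar$.

\paragraph{\textbf{Weighing the gain against the loss}}

The first inequality gives the sign of the gain from parity but not its size. It leaves open whether parity repairs most of the damage done by ignoring the variances, or almost none of it. The quantity that answers this is the \emph{recovered share}
\begin{equation}\label{eq:S}
S=\frac{\U^\dpar-\U^\obl}{\U^\opt-\U^\obl}.
\end{equation}

The share also matters for policy. Since parity helps one decision maker and hurts the other, the authors of \cite{EGGL22} advise finding out which one is in use before recommending it. A rule such as the four-fifths rule, however, applies to many decision makers at once. If a decision maker is group-oblivious with probability $\pi$ and Bayesian-optimal otherwise, then parity does not lower the expected utility exactly when $\pi\ge1-S$. We therefore ask: \emph{how small can the recovered share be?}

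\paragraph{\textbf{Our model and overview of our results}}

We use the normal model of \cite[Section~4.1]{EGGL22}, with any number $k\ge2$ of groups. Their sizes are $p_1,\dots,p_k$, in order of increasing noise, and a fraction $\alpha$ of the candidates is selected.

We first fix the group sizes. Over all budgets and variances,
\[
\inf S=\min\{p_1,\;p_k(2-p_k)\}
\]
(Theorem~\ref{th:sizes}). Only the two extreme groups matter, and they play different roles. No other quota that is set without knowledge of the variances has a better guarantee.

We then fix the budget, and allow any number of groups of any sizes. The worst case is approached by one small group in an otherwise homogeneous population, which gives an exact formula (Theorem~\ref{th:budget}). The worst share tends to $3/4$ as the variances approach each other. With unrestricted variances it has a closed form outside a middle range of budgets, and it is at least $1/2$ inside that range (Theorem~\ref{th:closed}). For example, if one candidate in ten is selected, the worst share is about $44\%$.

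For two groups we also find the exact worst case for each ratio of the variances (Theorem~\ref{th:two}). Finally, we consider the $\gamma$-rule of \cite{EGGL22}, which contains the four-fifths rule ($\gamma=4/5$) and parity ($\gamma=1$). For every $\gamma>0$ we find the smallest $\pi$ at which it never lowers the expected utility for budgets below $1/2$ (Theorem~\ref{th:gamma}). Relaxing parity never reduces this probability, and it can raise it to one. If the noisier group makes up $40\%$ of the population, parity is safe as soon as $\pi\ge0.4$, whereas the four-fifths rule is safe only for $\pi=1$.

\paragraph{\textbf{Organization of the paper}}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:general} treats any number of groups and Section~\ref{sec:two} treats two groups. Section~\ref{sec:beyond} examines biased estimates and non-normal qualities, and Section~\ref{sec:conclusion} concludes. Every proof that is sketched in the text is given in full in the appendix.

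\paragraph{\textbf{Related work}}

Group-dependent precision as a source of discrimination goes back to Phelps \cite{Phelps}. The inequality $\U^\obl<\U^\dpar$ was first proved in \cite{EGGL20}. The closest work to ours is its extension \cite{EGGL22}, from which we take the model, the $\gamma$-rule and the use of concavity of the utility in the selection rates. Related models cover admission tests \cite{GLM} and strategic candidates \cite{EGL}. Bachmat and Livni Navon \cite{BL} study allocation under information gaps between groups, and bound the price of proportional fairness in terms of the size of the best-predicted group. Bounds of this kind compare a fair selection with the optimum alone, so they do not bound \eqref{eq:S}. We know of no earlier positive lower bound on $S$, even for two groups of equal size.

Under implicit bias, Kleinberg and Raghavan \cite{KR} showed that a fairness constraint can increase utility. Celis, Mehrotra and Vishnoi \cite{CMV} showed that suitable constraints recover essentially all of the lost utility, and Mehrotra, Pradelski and Vishnoi \cite{MPV} showed that non-intersectional constraints may recover only part of it. We ask their question of how much is recovered, for a distortion that no fixed quota can remove entirely.

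The opposite distortions of the two baselines are also known in statistics. Gelman and Price \cite{GP} observed that raw estimates overselect imprecisely measured units and that posterior means overselect precisely measured ones. They also discuss standardizing by the marginal standard deviation, which in our model is demographic parity. Henderson and Newton \cite{HN} and Gu and Koenker \cite{GK} develop empirical Bayes selection rules for this setting. In that language, Theorems~\ref{th:budget} and~\ref{th:closed} give the worst-case share of the benefit of shrinkage that is obtained by ranking marginal $z$-scores.

\section{Model and selection algorithms}\label{sec:model}

\subsection{Differential variance with $k$ groups}

We work in the large-population limit used in \cite{EGGL22}. Group $G\in\{1,\dots,k\}$ has size $p_G>0$, with $\sum_Gp_G=1$. Each candidate has a quality $W\sim\mathcal N(\mu,\eta^2)$, where $\eta>0$. For a candidate of group $G$, the decision maker observes $\widehat W=W+\sigma_G\varepsilon$, where $\varepsilon$ is an independent standard normal variable and $0\le\sigma_1<\dots<\sigma_k$. Within group $G$, the standard deviations of $\widehat W$ and of the posterior mean of $W$ are
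\[
\hs_G=\sqrt{\eta^2+\sigma_G^2}\qquad\text{and}\qquad\ts_G=\eta^2/\hs_G .
\]
We call $\nu=\hs_k/\hs_1>1$ the \emph{spread}.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bP=1-\Phi$. From now on $\E$ denotes the average over groups, so that $\E[\ts]=\sum_Gp_G\ts_G$. Variances and covariances of group-indexed quantities use the same weights.

\subsection{Selection algorithms}

A selection accepts the candidates of group $G$ with $\widehat W\ge\mu+\hs_Gz_G$. We call $z_G$ the \emph{threshold} of the group. The selection rates $x_G=\bP(z_G)$ must meet the budget $\E[x]=\alpha$, where $\alpha\in(0,1)$. The utility is the mean quality of the selected candidates. A candidate with estimate $\mu+\hs_Gt$ has posterior mean $\mu+\ts_Gt$, so
\begin{equation}\label{eq:U}
\U=\mu+\frac1\alpha\sum_Gp_G\,\ts_G\,\phi(z_G)=\mu+\frac1\alpha\E[\ts\,I(x)],
\qquad I(x)=\phi\bigl(\Phi^{-1}(1-x)\bigr).
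\end{equation}
Since $I'(x)=\Phi^{-1}(1-x)$ is decreasing, $\U$ is strictly concave in the rates. Put $z=\Phi^{-1}(1-\alpha)$. We compare three algorithms.
\begin{itemize}
\item The \emph{group-oblivious} algorithm makes $\hs_Gz_G$ the same for all groups, so $z_G$ is proportional to $\ts_G$.
\item The \emph{Bayesian-optimal} algorithm makes $\ts_Gz_G$ the same for all groups. It is the unique maximizer of \eqref{eq:U}.
\item The \emph{demographic parity} algorithm takes $z_G=z$ for all groups.
\end{itemize}
For all three, the thresholds are positive when $\alpha<1/2$. At $\alpha=1/2$ the algorithms coincide, and we exclude this budget throughout.

\subsection{The recovered share}

Let $\Gain=\U^\dpar-\U^\obl$ and $\Loss=\U^\opt-\U^\dpar$, so that $S=\Gain/(\Gain+\Loss)$. Unlike a ratio of utilities, $S$ does not depend on $\mu$.

\begin{lemma}\label{lem:basic}
Both $\Gain$ and $\Loss$ are positive, and $S$ takes the same value at the budgets $\alpha$ and $1-\alpha$.
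\end{lemma}

\begin{proof}
Replacing $\alpha$ by $1-\alpha$ changes the sign of every threshold. By \eqref{eq:U}, this multiplies both $\Gain$ and $\Loss$ by $\alpha/(1-\alpha)$. Now let $\alpha<1/2$. The unique maximizer has distinct thresholds, so $\Loss>0$. From $I(x)\le I(\alpha)+z(x-\alpha)$ we get $\alpha\,\Gain\ge-z\operatorname{Cov}(\ts,x^\obl)$. This is positive because $\ts_G$ strictly decreases and $x_G^\obl$ strictly increases with $G$.
\end{proof}

We may therefore assume $\alpha<1/2$ in the rest of the paper. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Main notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$p_G$ & size of group $G$; group $1$ is the least noisy and group $k$ the most\\
$\hs_G$, $\ts_G$ & standard deviations of the estimate and of the posterior mean\\
$\nu$ & spread $\hs_k/\hs_1=\ts_1/\ts_k$\\
$\alpha$, $z$ & budget and parity threshold, $\alpha=\bP(z)$\\
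$x_G$, $z_G$ & selection rate and threshold of group $G$\\
$S$ & share of $\U^\opt-\U^\obl$ recovered by demographic parity\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis for any number of groups}\label{sec:general}

\subsection{The worst case for given group sizes}

Our first result strengthens $\U^\dpar>\U^\obl$ as far as is possible when only the group sizes are known.

\begin{theorem}\label{th:sizes}
Fix $k\ge2$ and the sizes $p_1,\dots,p_k$, and let $c=\min\{p_1,\,p_k(2-p_k)\}$. For all budgets and variances,
\[
\U^\dpar\ \ge\ c\,\U^\opt+(1-c)\,\U^\obl .
\]
The constant is best possible: the infimum of $S$ over budgets and variances equals $c$.
\end{theorem}

\begin{proof}[Proof Sketch]
The value $p_1$ is approached when $\alpha\to0$ and all groups but the first are very noisy. The value $p_k(2-p_k)$ is approached when $\alpha\to1/2$ and only the last group is noisy.

For the inequality, we write $\Gain$ and $\Loss$ as integrals of the normal quantile function, which is convex above the median. Either no Bayesian rate is below the smallest oblivious rate, or no Bayesian rate is above the largest one. In the first case a covariance inequality gives $S\ge p_1$. In the second case we subtract from the quantile function its chord between the largest oblivious rate and $\alpha$. This splits $\Gain$ and $\Loss$ into three matching pairs of terms, and each pair satisfies the required inequality. See \ref{app:sizes}.
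\end{proof}

For $k$ groups of equal size, the worst share is $1/k$. In particular, with two equal groups, a group-oblivious decision maker always gains at least as much from parity as a Bayesian-optimal one loses.

The constant cannot be improved by changing the quota. Consider rates $x$ that depend on the budget and the sizes but not on the variances, and that are not all equal to $\alpha$. Let the variances approach a common value. Both baselines then converge to parity, while $\E[I(x)]<I(\alpha)$ by strict concavity. Such a quota is thus eventually worse than the group-oblivious algorithm itself.

\subsection{The worst case for a given budget}

The bound of Theorem~\ref{th:sizes} tends to zero when an extreme group becomes small. At a fixed budget, however, there is a guarantee that does not depend on the groups at all. For $r>0$, define
\begin{equation}\label{eq:gl}
g(r)=\int_z^{rz}(rt-z)\phi(t)\,dt,\qquad
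\ell(r)=\int_{z/r}^{z}(rt-z)\phi(t)\,dt .
\end{equation}
The integrals are oriented, so both are positive for $r\ne1$ and zero for $r=1$.

\begin{theorem}\label{th:budget}
Fix $\alpha<1/2$ and $\bar\nu\in(1,\infty]$. The infimum of $S$ over all numbers of groups, all sizes and all variances with spread at most $\bar\nu$ equals
\[
S^*(\alpha,\bar\nu)=\inf_{1/\bar\nu<r<\bar\nu,\ r\ne1}\ \frac{g(r)}{g(r)+\ell(r)} .
\]
It is approached with two groups.
\end{theorem}

\begin{proof}
Write the oblivious thresholds as $r_Gz$, so that $r_G$ is proportional to $\ts_G$. The budget forces $r_k<1<r_1$. Since $r_1/r_k\le\bar\nu$, every $r_G$ lies in $(1/\bar\nu,\bar\nu)$.

Any thresholds $z_G$ that meet the budget satisfy $\sum_Gp_G\int_z^{z_G}\phi=0$. Also, $\phi(z)-\phi(z_G)=\int_z^{z_G}t\phi(t)\,dt$. Hence, for a constant $C>0$ that does not depend on these thresholds,
\begin{equation}\label{eq:lagrange}
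\U^\dpar-\U=C\sum_Gp_G\int_z^{z_G}(r_Gt-z)\phi(t)\,dt .
\end{equation}
Taking $z_G=r_Gz$ gives $\Gain=C\,\E[g(r)]$. The $G$-th integral is smallest at $z_G=z/r_G$, where it equals $-\ell(r_G)$. So $\Loss\le C\,\E[\ell(r)]$, and
\[
S\ge\frac{\E[g(r)]}{\E[g(r)+\ell(r)]}\ge S^*(\alpha,\bar\nu).
\]

Conversely, fix $r\ne1$ in $(1/\bar\nu,\bar\nu)$. Take a group of size $\delta$ whose value of $\ts$ is $r$ times that of a second group of size $1-\delta$. Identity \eqref{eq:lagrange} holds for any weights proportional to $\ts$, so we may use the weights $r$ and $1$. Let $\delta\to0$. Under either baseline, the budget forces the threshold of the large group to be $z+O(\delta)$, so its term in the sum is $O(\delta^2)$. The threshold of the small group tends to $rz$ for the oblivious algorithm and to $z/r$ for the Bayesian one. Thus $\Gain\sim C\delta g(r)$ and $\Loss\sim C\delta\ell(r)$.
\end{proof}

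If $\phi$ is replaced by a constant in \eqref{eq:gl}, the ratio $g/(g+\ell)$ becomes $1-(1+r)^{-2}$. By continuity of $\phi$, it follows that
\[
\lim_{\bar\nu\downarrow1}S^*(\alpha,\bar\nu)=\frac34\qquad\text{for every }\alpha<1/2 .
\]
So under mild differential variance, the worst case is close to three quarters, however many groups there are. The next theorem treats the opposite extreme.

\begin{theorem}\label{th:closed}
Let $\alpha_0=\bP(\sqrt{2\ln2})\approx0.1195$. Then
\[
S^*(\alpha,\infty)=
\begin{cases}
e^{-z^2/2}&\text{if }0<\alpha\le\alpha_0,\\
1-2\alpha&\text{if }1/4\le\alpha<1/2.
\end{cases}
\]
For $\alpha_0<\alpha<1/4$, we have $1/2\le S^*(\alpha,\infty)\le\min\{e^{-z^2/2},\,1-2\alpha\}$.
\end{theorem}

\begin{proof}[Proof Sketch]
The two expressions are the limits of $g/(g+\ell)$ as $r\to\infty$ and as $r\to0$. We show that the first is the infimum over $r>1$ when $\alpha\le\alpha_0$, and that the second is the infimum over $r<1$ when $\alpha\ge1/4$. For fixed $r$ the ratio is monotone in $z$, which gives the bound $1/2$ in the remaining cases. See \ref{app:closed}.
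\end{proof}

For budgets of $2\%$, $5\%$ and $10\%$, the worst shares are about $0.12$, $0.26$ and $0.44$. At these budgets, parity does worst when a small group is measured far better than everyone else. At budgets between $1/4$ and $1/2$, it does worst when a small group is measured far worse than everyone else.

\section{The special case of two groups}\label{sec:two}

We now take $k=2$. As in \cite{EGGL22}, we call the noisier group $A$ and the other group $B$, so that $\nu=\hs_A/\hs_B$. Theorem~\ref{th:sizes} reads $\inf S=\min\{p_B,\,1-p_B^2\}$.

\subsection{The worst case for given variances}

For two groups we can fix every parameter except the budget. The worst case is always at one of the two ends of the interval $(0,1/2)$.

\begin{theorem}\label{th:two}
For all $p_A\in(0,1)$ and $\nu>1$,
\[
\inf_{0<\alpha<1/2}S=\min\left\{p_B,\ 1-\left(\frac{p_A+\nu p_B}{1+\nu}\right)^2\right\}.
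\]
The two terms are the limits of $S$ as $\alpha\to0$ and as $\alpha\to1/2$, respectively.
\end{theorem}

\begin{proof}[Proof Sketch]
With two groups, the selections form a one-parameter family. The chord used for Theorem~\ref{th:sizes} splits the derivative of the utility into an affine part and a remainder. The affine part yields the second term and the remainder yields the first. See \ref{app:two}.
\end{proof}

In the main numerical example of \cite{EGGL22}, $p_A=0.4$ and $\nu\approx3.1$. There, parity recovers at least $60\%$ of the gap at every budget, and this figure is sharp.

\subsection{The $\gamma$-rule when the decision maker is unknown}

For $\gamma\in(0,1]$, the $\gamma$-rule requires $\gamma\le x_A/x_B\le1/\gamma$. A baseline that violates it moves $x_A$ to the nearest permitted value and keeps the same budget. Let $\Gain_\gamma$ be the resulting increase in the utility of the group-oblivious algorithm, and let $\Loss_\gamma$ be the decrease in that of the Bayesian-optimal one. For a given $p_A$, we call the rule \emph{safe at} $\pi\in[0,1]$ if
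\[
\pi\,\Gain_\gamma\ge(1-\pi)\,\Loss_\gamma\qquad\text{for all }\alpha<1/2\text{ and all }\sigma_A>\sigma_B .
\]
That is, the rule never lowers the expected utility when the decision maker is group-oblivious with probability $\pi$.

\begin{theorem}\label{th:gamma}
The $\gamma$-rule is safe at $\pi$ if and only if $\pi\ge\pi^*$, where
\[
\pi^*=
\begin{cases}
\max\{p_A,\,p_B^2\}&\text{if }\gamma=1,\\[3pt]
\dfrac{p_A(p_A+\gamma p_B)}{p_A^2+p_B^2+2\gamma p_Ap_B}&\text{if }\gamma<1\text{ and }p_A\ge1/2,\\[9pt]
1&\text{if }\gamma<1\text{ and }p_A<1/2.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The first case is Theorem~\ref{th:sizes}. If $p_A<1/2$, the Bayesian rates are always further from parity, in ratio, than the oblivious rates. At some budget the rule then constrains only the Bayesian decision maker. If $p_A\ge1/2$, the comparison is reversed, and concavity bounds $\Loss_\gamma/\Gain_\gamma$ by the ratio of the two displacements. This bound is sharp as $\alpha\to0$. See \ref{app:gamma}.
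\end{proof}

The second expression is nonincreasing in $\gamma$ and tends to $p_A$ as $\gamma\to1$. So exact parity minimizes $\pi^*$ for all group sizes. When the noisier group is a minority, any tolerance at all removes the guarantee. This is a statement about the sign of the expected effect, whose size may be small.

\section{Beyond the assumptions of the model}\label{sec:beyond}

\subsection{Biased estimates and group-dependent quality}

In the general two-group model of \cite{EGGL22}, the quality has a group-dependent variance $\eta_G^2$, and a bias $\beta_G$ is subtracted from the estimate. The Bayesian-optimal algorithm knows these parameters. Here $\hs_G^2=\eta_G^2+\sigma_G^2$ and $\ts_G=\eta_G^2/\hs_G$. Our guarantee survives when the added effects push the oblivious algorithm further in the same direction.

\begin{proposition}\label{prop:bias}
Suppose that the mean qualities are equal, $\ts_A<\ts_B$, $\eta_A\ge\eta_B$ and $\beta_A\le\beta_B$. Then for every $\alpha<1/2$, the share $S$ is at least the value in Theorem~\ref{th:two}, with $\nu$ replaced by $\tau=\ts_B/\ts_A$.
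\end{proposition}

\begin{proof}
Measure each threshold from the mean estimate of its group. Then \eqref{eq:U} still holds. Compare with an instance of Section~\ref{sec:model} that has the same $\ts_A$ and $\ts_B$, and hence the same utility function. Its oblivious thresholds are $(z_A,z_B)=(a,\tau a)$ for some $a>0$. The actual oblivious thresholds satisfy
\[
z_B=\tau\,\frac{\eta_A^2}{\eta_B^2}\,z_A+\frac{\beta_B-\beta_A}{\hs_B}.
\]
If $z_A>a$, then $z_B>\tau a$, which contradicts the budget. So the actual rate $x_A^\obl$ is at least that of the comparison instance, which exceeds $x_A^\opt$. By concavity, the actual $\U^\obl$ is no larger, and therefore $S$ is no smaller.
\end{proof}

The condition on the biases is needed. If $\eta_A=\eta_B$ and $\beta_A>\beta_B$, the oblivious algorithm coincides with parity at $z=(\beta_A-\beta_B)/(\hs_A-\hs_B)$, the cutoff of \cite[Theorem~1]{EGGL22}. At that budget $S=0$.

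\subsection{Non-normal quality}

The simulations of \cite{EGGL22} show similar qualitative behavior for several non-normal quality distributions, including the uniform one. The quantitative guarantee does not carry over, even to that distribution.

\begin{proposition}\label{prop:uniform}
Let $W$ be uniform on $[0,1]$ in both groups, with normal noise, $\sigma_B=0$ and $\sigma_A=\sigma$. For fixed $p_A\in(0,1)$ and $\alpha<1/2$, we have $|S|=O(\sigma^2)$ as $\sigma\to0$.
\end{proposition}

The proof is in \ref{app:uniform}. For normal quality, the share in the same limit is at least $3/4$ by Theorem~\ref{th:budget}.

\section{Conclusion}\label{sec:conclusion}

We determined how far the inequality $\U^\dpar>\U^\obl$ of \cite{EGGL20,EGGL22} can be strengthened toward $\U^\opt$, both for given group sizes and for a given budget. The sharp constants tell a policy maker how likely a group-oblivious decision maker must be for parity to be justified on utility grounds alone. By this measure, exact parity is the safest of the $\gamma$-rules.

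For budgets between $\alpha_0$ and $1/4$, the worst share is given by the one-dimensional infimum of Theorem~\ref{th:budget}, but we have no closed form for it. We also leave open which non-normal quality distributions admit a positive guarantee.

\appendix

\section{Omitted proofs}

We use two standard facts. The first is Chebyshev's association inequality: two nondecreasing functions of the same random variable have nonnegative covariance. The second is that the tail integral of a log-concave function is log-concave \cite{BB}. In particular, $\bP$ and $\Psi(t)=\int_t^\infty\bP$ are log-concave. Equivalently, the hazard rate $\phi/\bP$ is nondecreasing and the mean excess $\Psi/\bP$ is nonincreasing.

\subsection{The two extreme budgets}

\begin{lemma}\label{lem:limits}
Fix the sizes and the variances.
\begin{enumerate}
\item[(i)] Let $y_G=p_Gx_G/\alpha$ be the fraction of the positions given to group $G$. As $\alpha\to0$, uniformly in $y$,
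\[
\U=\mu+z\sum_Gy_G\ts_G+o(z).
\]
Moreover $y_k^\obl\to1$ and $y_1^\opt\to1$, so $S\to(\E[\ts]-\ts_k)/(\ts_1-\ts_k)$.
\item[(ii)] As $\alpha\uparrow1/2$,
\begin{equation}\label{eq:half}
1-S\ \to\ \frac{\E[\ts]-1/\E[1/\ts]}{\E[\ts^3]/\E[\ts]^2-1/\E[1/\ts]} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $I(x)\sim x\sqrt{2\ln(1/x)}$ as $x\to0$, and $z\sim\sqrt{2\ln(1/\alpha)}$. So $p_GI(\alpha y/p_G)/(\alpha z)\to y$ for each $y\in[0,1]$. For small $\alpha$ these functions are increasing in $y$. Their limit is continuous, so the convergence is uniform, and \eqref{eq:U} gives the expansion.

Under either baseline, the thresholds tend to infinity and have fixed ratios. Since $\bP(ct)/\bP(t)\to0$ as $t\to\infty$ for each $c>1$, the group with the lowest threshold receives a fraction of the positions that tends to one. Under parity, $y_G=p_G$.

(ii) Under either baseline, the thresholds are positive and have fixed ratios. So they tend to zero, and the budget shows that their average is $z+o(z)$. Hence
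\[
z_G^\obl=\frac{z\,\ts_G}{\E[\ts]}+o(z),\qquad z_G^\opt=\frac{z}{\ts_G\,\E[1/\ts]}+o(z).
\]
Now substitute $\phi(t)=\phi(0)(1-t^2/2)+O(t^4)$ in \eqref{eq:U}. The denominator in \eqref{eq:half} is positive by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sizes}}\label{app:sizes}

\paragraph{Sharpness}
In Lemma~\ref{lem:limits}(i), fix $\sigma_1$ and let $\sigma_2,\dots,\sigma_k\to\infty$. The limit of $S$ then tends to $p_1$. In Lemma~\ref{lem:limits}(ii), let $\sigma_1,\dots,\sigma_{k-1}\to0$ and $\sigma_k\to\infty$. Then $\ts\to(\eta,\dots,\eta,0)$, and the right side of \eqref{eq:half} tends to $(1-p_k)^2$. Thus $\inf S\le c$.

\paragraph{Reformulation}
Put
\[
\rho_1=\frac{1-p_1}{p_1},\qquad\rho_2=\frac{(1-p_k)^2}{1-(1-p_k)^2},\qquad\rho=\max\{\rho_1,\rho_2\}.
\]
Since $c=1/(1+\rho)$, it remains to prove $\Loss\le\rho\,\Gain$. For $t\in[\alpha-1/2,\alpha)$, define
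\[
Q(t)=\Phi^{-1}(1-\alpha+t),\qquad J(t)=\int_0^tQ=I(\alpha)-I(\alpha-t).
\]
The function $Q$ is nonnegative, increasing and convex, and $Q(0)=z$. Let
\[
u_G=\alpha-x_G^\obl,\qquad v_G=\alpha-x_G^\opt,\qquad s_G=Q(u_G).
\]
All thresholds are positive, so $u_G$ and $v_G$ lie in the domain of $Q$. We have $\E[u]=\E[v]=0$ and $u_1>\dots>u_k$, hence $u_1>0>u_k$. The $s_G$ are the oblivious thresholds, so they are proportional to $\ts_G$. After dividing $\Gain$ and $\Loss$ by a common positive factor, \eqref{eq:U} gives
\begin{equation}\label{eq:GL}
\Gain=\E[sJ(u)],\qquad\Loss=-\E[sJ(v)].
\end{equation}
Finally, the Bayesian thresholds satisfy $s_GQ(v_G)=\lambda$ for a constant $\lambda>0$.

We need two lemmas about these quantities.

\begin{lemma}\label{lem:cov}
If $f$ is nondecreasing, then $u_1\,\E[f(u_1)-f(u)]\le\rho_1\,\E[uf(u)]$.
\end{lemma}

\begin{proof}
Let $b=f(u_1)-f(u)$. It vanishes on group $1$ and is nonincreasing in $u$. We have $\E[-u\mid G\ne1]=u_1/\rho_1$. By Chebyshev's inequality conditional on $G\ne1$,
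\[
\E[uf(u)]=\E[-ub]=(1-p_1)\,\E[-ub\mid G\ne1]\ge\frac{u_1}{\rho_1}\,\E[b].\qedhere
\]
\end{proof}

For a function $f$ and a vector $t=(t_G)$, write
\[
B_f(t)=\E\Bigl[f(u)\,t+\int_0^tf\Bigr].
\]

\begin{lemma}\label{lem:B}
For $R=Q-z$, we have $-B_R(v)\le\rho\,B_R(u)$.
\end{lemma}

\begin{proof}
Let $m=R'(0)>0$. Write $R=R_++mR_-$, where
\[
R_+(t)=\begin{cases}0,&t\le0,\\R(t)-mt,&t\ge0,\end{cases}
\qquad
R_-(t)=\begin{cases}R(t)/m,&t\le0,\\t,&t\ge0.\end{cases}
\]
Since $R$ is increasing and convex, $R_+$ is nonnegative and nondecreasing, and $0\le R_-'\le1$. As $B_f$ is linear in $f$, it suffices to treat $f=R_+$ and $f=R_-$ separately.

In both cases $f$ is nondecreasing with $f(0)=0$, so $F(t)=\int_0^tf\ge0$ for all $t$. Put $b=f(u_1)-f(u)\ge0$. Since $\E[v]=0$,
\begin{equation}\label{eq:Bv}
-B_f(v)=\E[bv-F(v)].
\end{equation}

\emph{The function $f=R_+$.} Here $b\le f(u_1)$. We claim that $bv-F(v)\le bu_1$ in every group. This is clear if $v\le u_1$. If $v>u_1$, it follows from $F(v)\ge f(u_1)(v-u_1)\ge b(v-u_1)$. By \eqref{eq:Bv} and Lemma~\ref{lem:cov},
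\[
-B_f(v)\le u_1\E[b]\le\rho_1\E[uf(u)]\le\rho\,B_f(u).
\]

\emph{The function $f=R_-$.} Here $bv-F(v)\le b^2/2$ in every group. Indeed, $F(v)=v^2/2$ if $v\ge0$, and $bv-F(v)\le0$ otherwise. Let $V=\operatorname{Var}(f(u))=\operatorname{Var}(b)$. Since $b$ vanishes on group $1$, the Cauchy--Schwarz inequality gives $\E[b]^2\le(1-p_1)\E[b^2]$. Thus $V\ge p_1\E[b^2]$, and
\[
-B_f(v)\le\frac{V}{2p_1}.
\]
Both $f(t)$ and $t-f(t)$ are nondecreasing, so $\E[uf(u)]=\operatorname{Cov}(u,f(u))\ge V$. Also $F(t)-f(t)^2/2=\int_0^tf\,(1-f')\ge0$, so $\E[F(u)]\ge V/2$. Hence $B_f(u)\ge3V/2$, and $-B_f(v)\le B_f(u)/(3p_1)$.

It remains to check that $1/(3p_1)\le\rho$. If $p_1\le2/3$, then $1/(3p_1)\le\rho_1$. Otherwise $1-p_k\ge p_1>2/3$, so $\rho_2>4/5>1/(3p_1)$.
\end{proof}

\paragraph{Case 1: $\lambda\le s_1s_k$}
For every group, $Q(v_G)=\lambda/s_G\le s_1=Q(u_1)$, so $v_G\le u_1$. Since $Q$ is increasing, $J(t)\ge zt$ for all $t$. By \eqref{eq:GL} and Lemma~\ref{lem:cov} with $f=Q$,
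\[
\Loss\le-z\,\E[sv]=z\,\E[(s_1-s)v]\le zu_1\,\E[s_1-s]\le\rho_1z\,\E[su]\le\rho_1\Gain .
\]

\paragraph{Case 2: $\lambda>s_1s_k$}
For every group, $Q(v_G)=\lambda/s_G>s_k$, so $v_G>u_k$. Put
\begin{equation}\label{eq:chord}
a=s_k,\qquad d=-u_k,\qquad w=\frac{z-a}{d},\qquad H(t)=Q(t)-a-w(t+d).
\end{equation}
The numbers $a$, $d$ and $w$ are positive. The function $H$ is convex and vanishes at $-d$ and at $0$. So $H\le0$ on $[-d,0]$, and $H$ is nonnegative and nondecreasing for $t\ge0$. In particular, $\int_0^tH\ge0$ for all $t\ge-d$.

Let $t$ be either of the vectors $u$ and $v$, and split $sJ(t)=(s-a)J(t)+aJ(t)$. Expand the first term using $Q(t)=a+w(t+d)+H(t)$, and the second using $Q=z+R$. Since $\E[t]=0$, we have $\E[(s-a)t]=\E[R(u)t]$, and we obtain
\begin{equation}\label{eq:split}
\E[sJ(t)]=T_1(t)+T_2(t)+aB_R(t),
\end{equation}
where
\[
T_1(t)=\frac w2\,\E\bigl[(s-a)\bigl((t+d)^2-d^2\bigr)\bigr],\qquad
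T_2(t)=\E\Bigl[(s-a)\int_0^tH\Bigr].
\]

Consider $T_1$ first. As $s\ge a$, we have $-T_1(v)\le\frac w2d^2\,\E[s-a]$. The quantities $s-a$ and $u+d$ are nonnegative, increase with $u$, and vanish on group $k$. Moreover $\E[u+d\mid G\ne k]=d/(1-p_k)$. By the inequalities of Chebyshev and Jensen conditional on $G\ne k$,
\[
\E[(s-a)(u+d)^2]\ge\E[s-a]\;\E[(u+d)^2\mid G\ne k]\ge\E[s-a]\,\frac{d^2}{(1-p_k)^2}.
\]
Hence $\rho_2T_1(u)\ge\frac w2d^2\,\E[s-a]$, and so $-T_1(v)\le\rho\,T_1(u)$.

All entries of $u$ and $v$ are at least $-d$, so $-T_2(v)\le0\le\rho\,T_2(u)$. Lemma~\ref{lem:B} handles the last term of \eqref{eq:split}. Adding the three inequalities and using \eqref{eq:GL} gives $\Loss\le\rho\,\Gain$. \qed

\subsection{Proof of Theorem~\ref{th:closed}}\label{app:closed}

Put $T=z^2/2$, $P=1/2-\alpha$ and $\psi_z(r)=\ell(r)/g(r)$. By Theorem~\ref{th:budget}, $S^*(\alpha,\infty)=1/(1+\sup_{r\ne1}\psi_z(r))$.

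\paragraph{Limits}
As $r\to\infty$, dominated convergence gives $\ell/r\to\phi(0)-\phi(z)$ and $g/r\to\phi(z)$, so $\psi_z(r)\to e^T-1$. As $r\to0$, it gives $\ell\to z\alpha$ and $g\to zP$, so $\psi_z(r)\to\alpha/P$. Therefore
\begin{equation}\label{eq:upper}
S^*(\alpha,\infty)\le\min\{e^{-T},\,1-2\alpha\}.
\end{equation}

\paragraph{Monotonicity in $z$}
Substituting $t=z\xi$ gives
\[
\psi_z(r)=\frac{\int_{1/r}^1(r\xi-1)\,e^{-T(\xi^2-1)}\,d\xi}{\int_1^r(r\xi-1)\,e^{-T(\xi^2-1)}\,d\xi}.
\]
If $r>1$, then $\xi\le1$ in the numerator and $\xi\ge1$ in the denominator, so $\psi_z(r)$ increases with $z$. If $r<1$, the ranges are exchanged, so it decreases with $z$.

\paragraph{The case $r>1$ and $T\ge\ln2$}
We show that $\psi_z(r)\le e^T-1$. We have $rt-z\le(r-1)t$ for $t\le z$, and the reverse inequality for $t\ge z$. With $x=1-r^{-2}\in(0,1)$, this gives
\[
\psi_z(r)\le\frac{\phi(z/r)-\phi(z)}{\phi(z)-\phi(rz)}=\frac{e^{Tx}-1}{1-e^{-Tx/(1-x)}}.
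\]
So it suffices to prove
\[
\frac{e^{Tx}-1}{e^T-1}\le1-e^{-Tx/(1-x)}.
\]
The left side is the slope of the chord of the concave function $y\mapsto y^x$ between $1$ and $e^T$, so it decreases with $T$. The right side increases with $T$. We may thus take $T=\ln2$, where the inequality reads
\[
-\log_2(2-2^x)\le\frac{x}{1-x}.
\]
Both sides vanish at $x=0$. With $y=1-x$, their derivatives in $x$ are $1/(2^y-1)$ and $1/y^2$. The function $2^y-1-y^2$ is concave on $[0,1]$ and vanishes at both ends, so it is nonnegative. This proves the claim.

\paragraph{The case $r<1$ and $\alpha\ge1/4$}
We show that $\psi_z(r)\le\alpha/P$. Put $y=1/r-1$, $m=\Psi(z)/\alpha$ and $\kappa=m/z$. The logarithmic derivative of $\Psi$ at $z$ is $-1/m$, so log-concavity gives
\[
\Psi(z+zy)\le\alpha m\,e^{-zy/m}\le\frac{\alpha m^2}{m+zy}.
\]
It follows that
\[
\frac{\ell(r)}r=\int_z^{z/r}\Bigl(\frac zr-t\Bigr)\phi(t)\,dt
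=\alpha zy-\Psi(z)+\Psi(z+zy)\le\frac{\alpha zy^2}{y+\kappa}.
\]

Next, $\int_{rz}^z\phi\ge(1-r)z\,\phi(z)$ and $\int_0^{rz}\phi\le rz\,\phi(0)$. These two integrals have sum $P$ and ratio at least $ye^{-T}$, so $\int_{rz}^z\phi\ge Py/(y+e^T)$. On $[rz,z]$, both $z/r-t$ and $\phi(t)$ decrease, and the former has average $zy(y+3/2)/(y+1)$. Chebyshev's inequality gives
\[
\frac{g(r)}r=\int_{rz}^{z}\Bigl(\frac zr-t\Bigr)\phi(t)\,dt\ge\frac{zy\,(y+3/2)}{y+1}\cdot\frac{Py}{y+e^T}.
\]
Hence
\[
\psi_z(r)\le\frac\alpha P\cdot\frac{(y+1)(y+e^T)}{(y+3/2)(y+\kappa)}.
\]

At $\alpha=1/4$ we have $z<0.675$ and $\phi(z)>0.3175$. Thus $e^T<1.26$ and $\kappa=\phi(z)/(\alpha z)-1>0.88$. Both bounds persist for $\alpha\ge1/4$, because $e^T$ increases and $\kappa$ decreases with $z$. Finally,
\[
(y+1)(y+1.26)=y^2+2.26y+1.26\le y^2+2.38y+1.32=(y+1.5)(y+0.88),
\]
which proves the claim.

\paragraph{Conclusion}
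The bounds in the last two cases equal $1$ at $T=\ln2$ and at $\alpha=1/4$, respectively. By monotonicity in $z$, for every budget we get $\psi_z(r)\le\max\{1,e^T-1\}$ when $r>1$, and $\psi_z(r)\le\max\{1,\alpha/P\}$ when $r<1$. So
\[
S^*(\alpha,\infty)\ge\min\{1/2,\ e^{-T},\ 1-2\alpha\}.
\]
Now $e^{-T}\le1/2$ exactly when $\alpha\le\alpha_0$, and $1-2\alpha\le1/2$ exactly when $\alpha\ge1/4$. Together with \eqref{eq:upper}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:two}}\label{app:two}

Write $p=p_A$, $q=p_B$ and $\chi=\bigl((p+\nu q)/(1+\nu)\bigr)^2$. Lemma~\ref{lem:limits}(i) gives $S\to q$ as $\alpha\to0$. In \eqref{eq:half} we may rescale to $(\ts_A,\ts_B)=(1,\nu)$. The numerator and the denominator are then
\[
\frac{pq(\nu-1)^2}{p\nu+q}\qquad\text{and}\qquad\frac{pq(\nu^2-1)^2}{(p+\nu q)^2(p\nu+q)},
\]
so $S\to1-\chi$ as $\alpha\to1/2$.

It remains to show that $\Loss\le\max\{p/q,\ \chi/(1-\chi)\}\,\Gain$. We use the notation of \ref{app:sizes}, where $B$ is group $1$ and $\rho_1=p/q$. Case~1 there gives the claim, so assume Case~2. There are $M,L>0$ such that
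\[
(u_B,u_A)=(pM,-qM),\qquad(v_B,v_A)=(-pL,qL),
\]
and $v_B>u_A$ means $pL<qM=d$. By \eqref{eq:GL}, up to a common positive factor,
\[
\Gain=\int_0^Mf,\qquad\Loss=\int_{-L}^0f,\qquad\text{where }f(t)=\nu Q(pt)-Q(-qt).
\]
By \eqref{eq:chord}, $Q(t)=z+wt+H(t)$. Let $h=H(pM)\ge0$. The relation $Q(pM)=\nu Q(-qM)$ becomes $(\nu-1)z=h+wM(p+\nu q)$. Thus $f=wf_1+f_2$, where
\[
f_1(t)=M(p+\nu q)+(\nu p+q)t,\qquad f_2(t)=h+\nu H(pt)-H(-qt).
\]

The function $f_1$ is affine and increasing, and $f_1(0)^2/f_1(M)^2=\chi$. So
\[
\int_{-L}^0f_1\le\frac{f_1(0)^2}{2(\nu p+q)}=\frac{\chi}{1-\chi}\int_0^Mf_1 .
\]
The signs of $H$ give $f_2\ge h$ on $[0,M]$. On $[-L,0]$ they give $f_2(t)\le h-H(-qt)$. This is at most $h$, and it is at most $0$ when $-qt\ge pM$. So
\[
\int_{-L}^0f_2\le\frac{hpM}{q}\le\frac pq\int_0^Mf_2 .
\]
Both integrals over $[0,M]$ are nonnegative, so combining the two bounds proves the claim. \qed

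\subsection{Proof of Theorem~\ref{th:gamma}}\label{app:gamma}

For $\gamma=1$, the rule is safe if and only if $\pi\ge1-\inf S$, and Theorem~\ref{th:sizes} applies. Let $\gamma<1$, and write $p=p_A$ and $q=p_B$.

The utility is strictly concave in $x_A$ and $x_A^\opt<\alpha<x_A^\obl$. The rule can only move $x_A^\obl$ toward $\alpha$, so $\Gain_\gamma\ge0$. In particular, the rule is safe at $\pi=1$.

The thresholds $(z_A,z_B)$ are $(a,\nu a)$ for the oblivious algorithm and $(\nu b,b)$ for the Bayesian one, where $a,b>0$ solve
\[
p\,\bP(a)+q\,\bP(\nu a)=\alpha=q\,\bP(b)+p\,\bP(\nu b).
\]
The right side decreases with $b$, and at $b=a$ it would equal $\alpha+(q-p)(\bP(a)-\bP(\nu a))$. So $b-a$ has the sign of $q-p$.

Let $D(t)=\bP(\nu t)/\bP(t)$. Since the hazard rate is positive and nondecreasing, $D$ strictly decreases from $1$ to $0$ on $[0,\infty)$. The ratio $x_A/x_B$ is $1/D(a)$ for the oblivious algorithm and $D(b)$ for the Bayesian one.

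\paragraph{The case $p<1/2$}
Fix any $\nu>1$, and choose the budget for which $D(a)=\gamma$. It is below $1/2$ because $a>0$. The oblivious algorithm satisfies the rule, so $\Gain_\gamma=0$. Since $b>a$, we have $D(b)<\gamma$, and so $\Loss_\gamma>0$. The rule is not safe at any $\pi<1$.

\paragraph{The case $p\ge1/2$}
Let
\[
\rho_\gamma=\frac{p\,(p+\gamma q)}{q\,(q+\gamma p)}.
\]
The stated value of $\pi^*$ is $\rho_\gamma/(1+\rho_\gamma)$. So we must show that $\rho_\gamma$ is the smallest constant for which $\Loss_\gamma\le\rho_\gamma\Gain_\gamma$ always holds.

If $D(b)\ge\gamma$, then $\Loss_\gamma=0$. Otherwise put $\delta=D(a)$, so that $\delta\le D(b)<\gamma$. When $x_A/x_B=t$, group $A$ receives the fraction $y(t)=pt/(pt+q)$ of the positions. The rule moves the Bayesian algorithm across the interval $[y(D(b)),y(\gamma)]$ and the oblivious algorithm across $[y(1/\gamma),y(1/\delta)]$. The first interval lies to the left of the second. The utility is concave in $y$ and decreasing on both, so its average slope is at least as steep on the second. Hence
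\[
\frac{\Loss_\gamma}{\Gain_\gamma}\le\frac{y(\gamma)-y(\delta)}{y(1/\delta)-y(1/\gamma)}
=\frac{(p+\gamma q)(p+\delta q)}{(q+\gamma p)(q+\delta p)}\le\rho_\gamma ,
\]
where the last step uses $p\ge q$.

As $\alpha\to0$, Lemma~\ref{lem:limits}(i) shows that the two intervals tend to $[0,y(\gamma)]$ and $[y(1/\gamma),1]$. It also shows that $(\U-\mu)/z$ converges uniformly to a nonconstant affine function of $y$. Therefore
\[
\frac{\Loss_\gamma}{\Gain_\gamma}\to\frac{y(\gamma)}{1-y(1/\gamma)}=\rho_\gamma ,
\]
which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

Write $p=p_A$, $q=p_B$ and $\delta=\phi(\alpha/\sigma)$. Implied constants depend only on $\alpha$ and $p$, and $\Theta(\cdot)$ denotes a positive quantity of the stated order. At a cutoff $\theta\in(0,1)$ on the raw estimate, group $B$ has selection rate $1-\theta$ and posterior mean $\theta$. For group $A$, these two quantities are
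\begin{align*}
x_A(\theta)&=1-\theta+\sigma\Psi\bigl((1-\theta)/\sigma\bigr)-\sigma\Psi(\theta/\sigma),\\
m_A(\theta)&=\theta-\sigma\,\frac{\phi((1-\theta)/\sigma)-\phi(\theta/\sigma)}{\Phi((1-\theta)/\sigma)-\Phi(-\theta/\sigma)}.
\end{align*}
Suppose that $|\theta-(1-\alpha)|\le\sigma^2$. Then $\phi((1-\theta)/\sigma)=\Theta(\delta)$, and $\phi(\theta/\sigma)=o(\delta)$ because $\alpha<1/2$. Using $0\le\Psi(t)\le\phi(t)/t^2$ for $t>0$, we get, uniformly in this window,
\[
x_A(\theta)=1-\theta+O(\sigma^3\delta),\qquad m_A(\theta)=\theta-\Theta(\sigma\delta).
\]

Consider the selection with $x_A=\alpha-t$ and $x_B=\alpha+pt/q$, where $|t|\le\sigma^2/2$. For small $\sigma$, monotonicity of $x_A(\cdot)$ places the cutoff of group $A$ in the window. So the cutoffs are
\[
\theta_A=1-\alpha+t+O(\sigma^3\delta),\qquad\theta_B=1-\alpha-pt/q .
\]
Increasing $t$ replaces marginal $A$-candidates by marginal $B$-candidates, so
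\[
\frac{d\U}{dt}=\frac p\alpha\bigl(\theta_B-m_A(\theta_A)\bigr)=\frac p\alpha\Bigl(\Theta(\sigma\delta)-\frac tq\Bigr).
\]
Parity corresponds to $t=0$. The oblivious algorithm corresponds to the zero of the increasing function $\theta_A-\theta_B=t/q+O(\sigma^3\delta)$, which is at some $t=O(\sigma^3\delta)$. Integrating gives $|\Gain|=O(\sigma^4\delta^2)$. Taking instead $t=c_0\sigma\delta$, for a small enough constant $c_0>0$, shows that $\Loss\ge c_1\sigma^2\delta^2$ for some $c_1>0$. Hence $|S|=O(\sigma^2)$. \qed

\end{document}
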